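# What Gradient Descent Can Learn: Soft Message Passing Complexity Determines the Training Time of GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler-Leman (WL) test tells us which tasks a message passing neural network (MPNN) can represent, but not how long training takes. Kemper, Wollschläger and Günnemann proposed measuring task difficulty with a WL test that loses messages, and supported the idea experimentally. We prove a corrected version of their proposal. We define the *soft message passing complexity* $m$ of a task from the best normalized bias of such a test. For every binary task, wide MPNNs of fixed depth with a trigonometric polynomial activation need $e^{(2+o(1))m}$ gradient steps on the hardest data distribution, and this many suffice on every distribution. A lower bound $e^{\Omega(m)}$ holds for narrow networks too. For tanh, GELU, SiLU and softplus, the logarithm of the training time is polynomially related to $m$. Finally, $e^{-(1+o(1))m}$ is the best margin of any noise-smoothed MPNN. No bound depends on graph size or degree.

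## 1 Introduction

Graph neural networks are obtained by training, yet most of their theory concerns what they could represent. Its central theorem states that MPNNs separate exactly the inputs that the WL test separates [2, 3]. A comparable understanding of gradient descent is a recognized gap [4].

Kemper et al. [1] suggest where to look. In their lossyWL test, a message survives with probability equal to its weight in a mean aggregation. Their Message Passing Complexity (MPC) measures how unlikely the surviving messages are to determine the answer. MPC tracks accuracy in their experiments, but they prove no connection to learning. We ask whether a lossy WL test can characterize training, as the WL test characterizes representation.

We show that it can. Our contributions are:

- We show that MPC as defined can both greatly overestimate and greatly underestimate training time (§3).
- We define soft MPC and prove matching upper and lower bounds on training time for every task. The networks have finite width and Gaussian initialization, and all weights are trained. The same quantity characterizes noise-smoothed MPNNs (§4).
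- We obtain the exact training exponent for long-range propagation, and a simple task that no rewiring makes efficiently learnable (§5).

## 2 Background

**Notation.** An input $x=(G,v)$ is a finite undirected graph with a distinguished node $v$ and features $X_u\in[q]$, where $q\ge2$. Let $\mathcal X$ be the set of all inputs. A *task* is a map $f:\mathcal G\to\{\pm1\}$ on a finite set $\mathcal G\subset\mathcal X$, such as a training set or all inputs with at most $n$ nodes. Put $I_{vu}=1/(\deg v+1)$ if $u=v$ or $u\sim v$, and $I_{vu}=0$ otherwise. For a function $F$ on $\mathcal X$, let
$$A_0F(G,v)=I_{vv}F(G,v),\qquad A_1F(G,v)=\sum_{u\sim v}I_{vu}F(G,u).$$

**Message Passing Framework.** We use mean aggregation with separate weights for the self-message. Let $h^0$ be the one-hot feature of $v$. The network of depth $L\ge1$, width $N\ge100(L+q)$ and gain $\gamma>0$ is
$$\mu^l=(A_0h^{l-1},A_1h^{l-1}),\qquad h^l=N^{-1/2}\sigma(\gamma W^l\mu^l+b^l),\qquad M=\langle a,h^L\rangle .$$
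The hidden parameters $\theta=(W^l,b^l)_{l\le L}$ start as independent standard Gaussians, and $a$ starts at $0$. As in [1], virtual nodes and rewiring are covered by transforming the input graph.

**Activations.** A *trigonometric polynomial* is a nonconstant finite linear combination of sines and cosines. These approximate any continuous activation on any bounded interval. We call $\sigma$ *standard* if:

- it extends holomorphically, with bounded derivative, to a strip around $\mathbb R$; and
- $\sigma'$ or $\sigma''$ decays exponentially on $\mathbb R$ and has nonzero integral.

Tanh, sigmoid, GELU, SiLU and softplus are standard.

**Training.** For a distribution $D$ on $\mathcal G$, we run gradient descent on $(a,\theta)$ with the logistic loss $\mathcal L=\mathbb E_D\log(1+e^{-fM})$. The step size is any constant $s\le s_0$, where $s_0$ is the stability threshold of App. A.4. The error
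$$\operatorname{err}=\mathbb E_D\,(1+e^{fM})^{-1}$$
is the probability that a label sampled from the model's prediction is wrong. Let $\tau_\delta(D)$ be the first step with $\operatorname{err}\le\delta$, for $\delta\in(0,1/4]$. The network *fits* $f$ if $fM\ge1$ on $\mathcal G$.

Constants $c,C>0$ may depend on $L,q,\sigma,\gamma,s$ and on the parameters $\lambda,\eta,r$ below. They never depend on the task, the graphs, $D$, $\delta$ or $N$.

## 3 Limitations of Zero-Error Complexity

In each round, lossyWL replaces the message from $u$ to $v$ by $0$ unless a coin of bias $I_{vu}$ succeeds. MPC is the negative log-probability that the final color determines the label [1]. Three features of this definition prevent it from governing training. The bounds quoted here follow from Theorem 4.4 and App. A.8.

*It demands certainty.* On a star with $\Delta$ leaves and $L=1$, ask whether some leaf is red. Certifying a negative answer requires every leaf's message, so MPC is $\Delta\log(\Delta+1)$. Gradient descent needs only $\Delta^{2+o(1)}$ steps, because it can amplify a small bias.

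*It reveals degrees for free.* Lost messages remain in the multiset as zeros, so the parity of $\deg v$ has MPC $0$. On stars with at most $\Delta$ leaves, learning it can take $e^{\Omega(\Delta\log\Delta)}$ steps.

*Its coins are shared between branches.* Suppose messages are lost only in the first of three rounds. On a 4-cycle, both neighbors of $v$ receive the same pair of neighbor colors in round two. On a 6-cycle they need not. So lossyWL sometimes certifies that a graph is the 6-cycle rather than the 4-cycle, which no MPNN can do. In particular, the infeasibility theorem of [1] does not hold verbatim with shared coins.

## 4 Soft Message Passing Complexity

### 4.1 Weisfeiler & Leman Go Poisson

We keep the principle that a message arrives $I_{vu}$ times on average. Lost messages now leave no trace, and every delivery uses fresh randomness.

**Definition 4.1 (Poisson WL).** Fix a rate $\lambda>0$, by default $\lambda=1$. Let $\mathrm{pWL}^0(G,v)=X_v$. To sample $\mathrm{pWL}^l(G,v)$, draw $k\sim\mathrm{Poisson}(\lambda)$ and independent nodes $u_1,\dots,u_k$ from the row $I_{v\cdot}$. Output the list of pairs
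$$\big(\mathbf 1[u_i\ne v],\ \mathrm{pWL}^{l-1}(G,u_i)\big),\qquad i=1,\dots,k,$$
with independent recursive samples. We write $\mathrm{pWL}=\mathrm{pWL}^L$.

The message from $u$ thus arrives $\mathrm{Poisson}(\lambda I_{vu})$ times. It remains to replace certainty by bias.

**Definition 4.2 (Soft MPC).** A *decoder* is a real function $g$ of the color with $\mathbb E\,g(\mathrm{pWL}(x))^2\le1$ for all $x\in\mathcal X$. The soft MPC of $f$ is
$$m=m(f)=-\log\ \sup_g\ \min_{x\in\mathcal G}\ f(x)\,\mathbb E\,g(\mathrm{pWL}(x)).$$

One decoder outputs the label when it is certain and $0$ otherwise. So $m$ is at most the worst-case zero-error complexity of the same test. By the minimax theorem,
$$e^{-m}=\min_D\alpha(D),\qquad \alpha(D):=\sup_g\ \mathbb E_{x\sim D}\big[f(x)\,g(\mathrm{pWL}(x))\big].\tag{1}$$
Fix a minimizer $D^*$. It does not depend on the network's width, gain or activation.

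Classical expressivity is the boundary case of this measure. All proofs are in App. A.

**Theorem 4.3 (Infeasibility).** $m=\infty$ if and only if two inputs in $\mathcal G$ have the same $L$-round WL color and different labels.

From now on $m$ is finite.

### 4.2 Soft MPC determines training time

**Theorem 4.4 (Training time).** Let $\sigma$ be a trigonometric polynomial. Fix any depth and gain, and any $\eta\in(0,1/10]$. For every task and every distribution $D$, each of the following holds with probability at least $0.9$.

**(a)** If $N\ge C\delta^{-6}e^{7m}$, then $\tau_\delta(D)\le C\delta^{-2}e^{(2+\eta)m}$.

**(b)** If $N\ge Ce^{7m}$, then no iterate before step $ce^{(2-\eta)m}$ fits $f$.

**(c)** If $N\ge Ce^{7m}$, then $\tau_{1/4}(D^*)\ge ce^{(2-\eta)m}$. At every width, $\tau_{1/4}(D^*)\ge ce^{m/15}$.

**(d)** Take $N$ as in (a). Train on at least $C\delta^{-3}e^{\eta m}$ independent samples from $D$, and stop when the training error first reaches $\delta$. Then $\mathbb P_D[fM\le0]\le5\delta$.

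The worst-case training time of a wide MPNN is therefore
$$\boxed{\,e^{(2+o(1))\,m(f)}\,}$$
In particular, **tasks $f_n$ are learnable on every distribution with polynomial width and polynomially many steps if and only if $m(f_n)=O(\log n)$.**

The theorem also describes each individual training set $\mathcal G$. Take $D$ uniform and $\delta=1/(4|\mathcal G|)$, so that error $\delta$ implies fitting. A wide network then fits $\mathcal G$ after between $ce^{(2-\eta)m}$ and $C|\mathcal G|^2e^{(2+\eta)m}$ steps.

By (d), only $e^{o(m)}$ samples are needed. At fixed depth, high complexity costs far more time than data.

When the test is subcritical and the gain is small, the characterization holds uniformly in depth.

**Theorem 4.5 (Growing depth).** Let $\sigma$ be a trigonometric polynomial, $\lambda<1$, and $\gamma\le\gamma_0(\sigma,q)$. Then $s_0,c,C$ can be chosen independently of $L$ so that each of the following holds with probability at least $0.9$:

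- $\tau_\delta(D)\le C\delta^{-2}e^{Cm}$ for any $D$ and any $N\ge\delta^{-6}e^{C(m+L)}$;
- $\tau_{1/4}(D^*)\ge ce^{cm}$ at any width.

**Theorem 4.6 (Standard activations).** Let $\sigma$ be standard, with any fixed depth and gain. Each of the following holds with probability at least $0.9$:

- $\tau_\delta(D)\le\delta^{-2}\exp((m+2)^C)$ for any $D$ and any $N\ge\delta^{-6}\exp((m+2)^C)$;
- $\tau_{1/4}(D^*)\ge c\exp(m^c)$ at any width.

So all standard activations learn the same tasks with quasi-polynomial resources, namely those with polylogarithmic soft MPC.

### 4.3 Losing messages is equivalent to Gaussian smoothing

Soft MPC also has a meaning that involves no activation or optimizer. A *noise-smoothed MPNN* has layers
$$h^l=\mathbb E_\xi\,\psi^l(\gamma\mu^l+\xi)$$
of arbitrary widths, where $\xi$ is a standard Gaussian vector and $h^L$ is scalar. Each $\psi^l$ is any measurable map with $\mathbb E\|\psi^l(z+\xi)\|^2\le1$ for $\|z\|\le\gamma$. Examples include all ReLU MLPs, with any weights, whose output is normalized to the unit ball.

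**Theorem 4.7 (Loss equals noise).** Let $\operatorname{mar}(f)$ be the supremum of $\min_{\mathcal G}fh^L$ over noise-smoothed MPNNs. For every $\eta\in(0,1)$,
$$ce^{-(1+\eta)m}\le\operatorname{mar}(f)\le Ce^{-(1-\eta)m}.$$

These results have a common cause. Poisson sampling, Gaussian noise and Gaussian weights each give an expansion over trees in which a node with $k$ children carries weight $1/\sqrt{k!}$. At fixed depth, these factorials dominate every other difference between the three models.

## 5 Soft MPC in Practice: Computing Training Times

Training times can now be computed by studying the test alone. Here $\lambda=1$ and $\sigma$ is a trigonometric polynomial.

**Retaining and propagating information.** Suppose each input has exactly one node $u$ with a feature in $\{1,2\}$, and this feature is the label. Suppose also that $\mathcal G$ is closed under flipping it. The case $u=v$ asks the network to retain a feature.

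**Lemma 5.1.** With $p=\min_{\mathcal G}(I^L)_{vu}$, we have $m=\log(1/p)+O(1)$.

Wide networks therefore need $p^{-2+o(1)}$ steps. For a source at distance $L$ along a unique shortest path in a $\Delta$-regular graph, this is $\Delta^{2L+o(1)}$. With a virtual node and depth two, it is at most $(\Delta n)^{2+o(1)}$ on $n$ nodes, at any distance.

**A task that rewiring cannot fix.** Consider the property "every neighbor of $v$ has a red neighbor". Take the tree in which $v$ has $k$ children, each with $4k^2$ leaves, and let $\mathcal G$ contain all red/blue colorings of the leaves.

**Lemma 5.2.** At any fixed depth, $m\ge k-O(1)$. This remains true after adding nodes or changing edges in any way that does not depend on the coloring.

This two-hop property takes $e^{\Omega(n^{1/3})}$ steps on its hardest distribution, at every width, where $n$ is the size of the tree.

## 6 Limitations & Future Work

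The exponent $2$ is proved for trigonometric polynomials and wide networks, where training is close to a kernel method. We do not determine the exact exponent for narrow networks or standard activations. The training theorems do not cover ReLU, normalization layers or adaptive optimizers.

The lower bounds concern confident predictions: an exponentially small output may have the correct sign earlier. Those for narrow networks concern $D^*$, and feature learning may be faster on other distributions.

Outside Theorem 4.5, our constants grow very quickly with depth. We also fix the feature alphabet, which excludes unique identifiers on growing graphs.

## 7 Related Work

**Quantitative expressivity.** The idea of grading tasks by a lossy WL test, and the weights $I_{vu}$, come from [1]. Di Giovanni et al. [5] derive necessary conditions from pairwise mixing, and Böker et al. [6] characterize the topology induced by MPNNs. Neither determines training time. The link between WL and tree counts is classical [7], and Bollobás and Riordan [8] study what Poisson branching processes determine.

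**Training GNNs.** Du et al. [9] give sufficient conditions for learning with the graph neural tangent kernel. Franks et al. [10] relate WL to margins and analyze gradient flow for linear MPNNs. The guarantees of Wittig et al. [11] assume low regularized training loss. Dai et al. [12] train a readout on frozen random Max-GNNs. We know of no earlier two-sided characterization of training time for arbitrary graph tasks.

**Deep kernels and gradient descent.** The closest result is due to Xiao [13], who expresses the kernel eigenvalues of infinitely wide convolutional networks through minimum spanning trees in a high-dimensional limit. Our bounds allow arbitrary graphs and distributions, unbounded interaction order, and finite width.

We borrow compositional kernels and their finite-width approximation from [14], their branching interpretation from [15], and the margin argument for convergence from [16]. Small initial correlation obstructs learning in [17]. Karchmer and Malach [18] relate distribution-free gradient descent to random features.

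## 8 Conclusion

Once certainty is replaced by bias and the losses are made independent, a lossy WL test characterizes what smooth MPNNs learn efficiently on all distributions. One number gives their training time and their best noise-smoothed margin. Classical expressivity theory records whether that number is finite.

## A Proofs

### A.1 Patterns and the law of the test

Let $\mathcal T_0=[q]$. Let $\mathcal T_l$ consist of the lists $T=((e_1,T_1),\dots,(e_k,T_k))$ with $k\ge0$, $e_i\in\{0,1\}$ and $T_i\in\mathcal T_{l-1}$. We call these *patterns*. At level $0$ put $|T|=0$, $T!=1$ and $t_T=\mathbf 1[X_v=T]$. At higher levels put
$$|T|=k+\sum_i|T_i|,\qquad T!=k!\prod_iT_i!,\qquad t_T=\prod_iA_{e_i}t_{T_i}.$$
A pattern is an ordered tree with $|T|$ edges. The number $t_T(x)$ is the probability that a random walk indexed by this tree, started at $v$ with transitions $I$, reproduces its flags and features.

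By induction, $\mathbb P[\mathrm{pWL}(x)=T]=\pi_Tt_T(x)$. Here $\pi_T$ is $\lambda^{|T|}/T!$ times a factor $e^{-\lambda}$ for each node above level $0$. With $r_0=(\lambda e^{-\lambda})^{1/2}$, we get
$$e^{-\lambda}r_0^{2|T|}/T!\le\pi_T\le\lambda^{|T|}/T!.$$

Define $Z_l(y,p)=\sum_{T\in\mathcal T_l}y^{|T|}/(T!)^p$. Then $Z_0=q$ and $Z_l=\sum_k(2yZ_{l-1})^k/(k!)^p$. Hence
$$Z_l(y,p)<\infty\ \text{ for all }y,p>0,\qquad Z_l(y,p)\le2\ \text{ for }y\le\tfrac1{4q},\ p\ge0,\ l\ge1.\tag{2}$$

For a distribution $D$, put
$$d_T=\mathbb E_D[f\,t_T]\in[-1,1],\qquad\beta_r^2=\beta_r(D)^2=\sum_{T\in\mathcal T_L}r^{2|T|}d_T^2/T!.$$

**Lemma A.1.** (i) For all $r>0$ and $\eta\in(0,1)$, we have $\alpha\le C\beta_r^{1-\eta}$ and $\beta_r\le C\alpha^{1-\eta}$.

(ii) If $\lambda<1$ and $r\le1/(4q)$, then $\alpha\le C\beta_r^c$ and $\beta_r\le C\alpha^c$, with constants independent of $L$.

*Proof.* We first show that
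$$e^{-\lambda/2}\beta_{r_0}\le\alpha\le\sqrt q\,\beta_{\sqrt{2q\lambda}}.\tag{3}$$
A decoder achieves the value $\sum_Tg(T)\pi_Td_T$. The function $g(T)=d_T/(\sum\pi_{T'}d_{T'}^2)^{1/2}$ is a decoder because $t_T\le1$. This gives the left inequality, which is trivial if the denominator vanishes.

For the right inequality, let $G_0$ be the complete graph with two nodes of each feature. Every node of $G_0$ has neighbors of all features, and all transition probabilities equal $1/(2q)$. By induction, $t_T(G,v)>0$ implies $t_T(G_0,w)\ge(2q)^{-|T|}$ whenever $X_w=X_v$. Summing the decoder constraint over one node of each feature gives
$$\sum_{T:\,t_T\not\equiv0}g(T)^2\pi_T(2q)^{-|T|}\le q.$$
Cauchy–Schwarz now proves (3).

Hölder's inequality and $|d_T|\le1$ give, for all $r,r'>0$,
$$\beta_r\le\beta_{r'}^{1-\eta}\,Z_L\big((r/r'^{\,1-\eta})^{2/\eta},1\big)^{\eta/2}.\tag{4}$$
Together with (2) and (3), this proves (i).

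For (ii), take $r'=r_0$ in (4). As $\eta\to1$, the first argument of $Z_L$ tends to $r^2<1/(4q)$. So (2) gives $\beta_r\le C\alpha^c$ uniformly in $L$.

Conversely, if the sampled tree has at least $k$ edges, then its first $k$ explored nodes have at least $k$ children in total. By Chernoff's bound, this has probability at most $(\lambda e^{1-\lambda})^k$. Treating smaller patterns as in (3),
$$\alpha\le(\lambda e^{1-\lambda})^{k/2}+\sqrt q\,(\sqrt{2q}/r)^k\beta_r .$$
If $\beta_r<1$, take $k=\lfloor c\log(1/\beta_r)\rfloor$. Otherwise use $\alpha\le1$. ∎

**Proof of Theorem 4.3.** Each $t_T$ is a function of the WL color. So equal colors with opposite labels force $m=\infty$.

Conversely, we show that the $t_T$ at level $l$ separate the $l$-round colors. This is clear for $l=0$. Their span is an algebra containing $1$. If they separate colors, this span therefore contains every function of the color on any finite set of inputs.

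Two inputs that agree on all patterns of level $l+1$ then agree on $A_0F$ and $A_1F$ for every function $F$ of the $l$-round color. These values determine the degree, the node's own color and the multiset of neighbor colors. This completes the induction.

Hence a task that respects colors is a finite sum $\sum c_Tt_T$ on $\mathcal G$. A small multiple of $g(T)=c_T/\pi_T$ shows $m<\infty$. ∎

### A.2 Random networks see no more than the test

Let $\theta_0$ be the initialization, and define the *signal* $S(\theta)=\mathbb E_D[fh^L]\in\mathbb R^N$. For a trigonometric polynomial, fix $B,\Omega\ge1$ with $|\sigma^{(k)}|\le B\Omega^k$ for all $k\ge0$.

**Lemma A.2.** Let $\sigma$ be a trigonometric polynomial, $H=\max(q,2B^2)$ and $R=4\Omega\gamma\sqrt H$. With probability at least $1-L/N$, the initial network satisfies, on all of $\mathcal X$,
$$h^L=\sum_Tc_Tt_T,\qquad\sum_T\|c_T\|^2\,T!\,R^{-2|T|}\le H.$$
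In that case $\|S(\theta_0)\|\le\sqrt H\beta_R(D)$ for every $D$.

*Proof.* At level $0$ the weighted sum equals $q$. Assume the claim at level $l-1$. Then $\sum\|c_T\|<\infty$ by Cauchy–Schwarz and (2). Write $W^l=(W_0,W_1)$ and expand the entire function $\sigma$ around each bias $b_j$. This gives an absolutely convergent expansion at level $l$, with
$$(c_T)_j=N^{-1/2}\,\frac{\gamma^k\sigma^{(k)}(b_j)}{k!}\prod_{i\le k}(W_{e_i}c_{T_i})_j .$$
Put $y_j=\sum_{e}\sum_{T'\in\mathcal T_{l-1}}(W_ec_{T'})_j^2\,T'!\,R^{-2|T'|}$. The weighted sum at level $l$ is at most
$$\frac{B^2}N\sum_j\sum_k\frac{(\Omega^2\gamma^2y_j/R^2)^k}{k!}=\frac{B^2}N\sum_je^{y_j/(16H)}.$$

Given the earlier layers, the $y_j$ are independent. Each is a nonnegative combination of $\chi_1^2$ variables with total weight at most $2H$. By Jensen's inequality, $e^{y_j/(16H)}$ has mean in $[1,2/\sqrt3]$ and second moment at most $\sqrt2$. By Chebyshev's inequality, the average over $j$ exceeds $2$ with probability at most $1/N$. This completes the induction. The last assertion is Cauchy–Schwarz applied to $S=\sum c_Td_T$. ∎

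### A.3 Wide random networks see as much as the test

We define the infinite-width kernels, starting from $K^0(x,x')=\mathbf 1[X_v=X_{v'}]$. Let $\mathcal H_{l-1}$ be the reproducing kernel Hilbert space of $K^{l-1}$, with feature map $\Phi$. Put $\nu=\gamma(A_0\Phi,A_1\Phi)$, which is bounded on $\mathcal X$. Let $w$ be the isonormal Gaussian process on $\mathcal H_{l-1}^2$, and let $b$ be an independent standard Gaussian. Set
$$K^l(x,x')=\mathbb E\,\sigma(w(\nu(x))+b)\,\sigma(w(\nu(x'))+b).$$
Define $\kappa(D)^2=\mathbb E_{x,x'\sim D}f(x)f(x')K^L(x,x')$. Then $|\mathbb E_DfF|\le\kappa\|F\|_{\mathcal H_L}$.

Given $F_1,\dots,F_n\in\mathcal H_{l-1}$ and flags $e_i$, write $\gamma A_{e_i}F_i=\langle v_i,\nu\rangle$ with $\|v_i\|=\|F_i\|$. Let $Y$ be the Wick product of the $w(v_i)$. For a polynomial or sinusoid $\psi$, Gaussian calculus [19] gives
$$\|Y\|_2\le\sqrt{n!}\prod_i\|F_i\|,\qquad\mathbb E[Y\psi(w(\nu))]=\mathbb E[\psi^{(n)}(w(\nu))]\prod_i\gamma A_{e_i}F_i.\tag{5}$$
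Moreover, if $\psi(z)=\mathbb E_b[\omega(b)\sigma(z+b)]$, the definition of $K^l$ gives
$$\big\|\mathbb E[Y\psi(w(\nu))]\big\|_{\mathcal H_l}\le\|\omega\|_2\|Y\|_2.\tag{6}$$

**Lemma A.3.** Let $\sigma$ be a trigonometric polynomial. For each $\eta\in(0,1)$ there is a constant $r\in(0,1/(4q)]$ with $\beta_r\le C\kappa^{1-\eta}$ for all $D$. For $\eta=1/2$ and $\gamma\le\gamma_0(\sigma,q)$, both $r$ and $C$ are independent of $L$.

*Proof.* **Step 1: damped products.** Fix a frequency $\zeta>0$ of $\sigma$. Distinct complex exponentials are linearly independent in $L^2(b)$. So suitable choices of $\omega$ give $\psi(z)=\cos\zeta z$ and $\psi(z)=\sin\zeta z$. Choose between these by the parity of $n$, and put $Q=\zeta^2\|\nu\|^2$. Then (5) and (6) give
$$\Big\|e^{-Q/2}\prod_{i\le n}\zeta\gamma A_{e_i}F_i\Big\|_{\mathcal H_l}\le C_\sigma\sqrt{n!}\prod_i\|F_i\|,\tag{7}$$
where $C_\sigma\ge1$ depends only on $\sigma$. The remaining steps remove the factor $e^{-Q/2}$.

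**Step 2: a rapidly convergent kernel expansion.** We claim that $K^l=\sum_i\phi_i\otimes\phi_i$ with $V_l:=\sum_i\|\phi_i\|_\infty^{2\eta}<\infty$. Any such $\phi_i$ has $\mathcal H_l$-norm at most $1$. At level $0$, $V_0=q$. At level $l$, the Hermite expansion gives
$$K^l(x,x')=\sum_k\frac{\langle\nu(x),\nu(x')\rangle^k}{k!}\,\mathbb E_b[n_k(x,b)n_k(x',b)],\qquad n_k(x,b)=\mathbb E_w\sigma^{(k)}(w(\nu(x))+b).$$
The functions $n_k(x,\cdot)$ lie in the span of the sinusoids with the frequencies of $\sigma$. Let $J$ be the dimension of this span. Their coordinates $n_{k,j}(x)$ in an orthonormal basis of it are bounded by $B\Omega^k$.

Also $\langle\nu(x),\nu(x')\rangle=\gamma^2\sum_{e,i}A_e\phi_i(x)A_e\phi_i(x')$. So at level $l$ we may use the functions $n_{k,j}(k!)^{-1/2}\prod_{p\le k}\gamma A_{e_p}\phi_{i_p}$, and
$$V_l\le JB^{2\eta}\sum_k\frac{(2(\Omega\gamma)^{2\eta}V_{l-1})^k}{(k!)^\eta}<\infty .$$
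For $\eta=1/2$ and small $\gamma$, this recursion keeps $V_l\le\max(q,2JB)$ at every level.

**Step 3: removing the damping.** At level $l$, let $[F]$ be the infimum of $\sum_j\|F_j\|_{\mathcal H_l}^{1-\eta}\|F_j\|_\infty^\eta$ over pointwise absolutely convergent expansions $F=\sum_jF_j$. At level $L$,
$$|\mathbb E_DfF|\le\kappa^{1-\eta}[F],$$
because $|\mathbb E_DfF_j|$ is bounded by both $\kappa\|F_j\|_{\mathcal H_L}$ and $\|F_j\|_\infty$.

For a pattern with $k$ children, write
$$t_T=(\zeta\gamma)^{-k}\sum_{j\ge0}\frac{e^{-Q/2}Q^j}{2^jj!}\prod_{i\le k}\zeta\gamma A_{e_i}t_{T_i},\qquad Q=\sum_{e,i}(\zeta\gamma A_e\phi_i)^2,$$
with the $\phi_i$ of level $l-1$. Insert expansions of the $t_{T_i}$ and multiply out. Every term is a multiple of a function of the form (7) with $n=k+2j$. That function has supremum norm at most $(\zeta\gamma)^n\prod\|F_i\|_\infty$. Therefore
$$[t_T]\le C_\sigma(\zeta\gamma)^{-k(1-\eta)}\prod_i[t_{T_i}]\sum_j\frac{((\zeta\gamma)^{2\eta}V_{l-1})^j}{j!}\,((k+2j)!)^{(1-\eta)/2}.$$
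Since $(k+2j)!\le3^{k+2j}k!(j!)^2$, the last sum is at most
$$3^{k/2}\sqrt{k!}\,\sum_j\frac{(3(\zeta\gamma)^{2\eta}V_{l-1})^j}{(j!)^\eta}.$$
This series converges. It is at most $2$ when $\eta=1/2$ and $\gamma$ is small.

Induction gives $[t_T]\le C^{|T|+1}\sqrt{T!}$. Hence $\beta_r^2\le C^2\kappa^{2-2\eta}Z_L(r^2C^2,0)$. Choose $r$ small and apply (2). ∎

### A.4 From signal to training time

In this section $\sigma$ belongs to either class, so $\sigma'$ and $\sigma''$ are bounded.

**Smoothness.** Let $\mathcal R$ be the convex set on which all $\|W^l\|_{\rm op}$ and $\|b^l\|$ are at most $4\sqrt N$. Let $\mathcal E$ be the event that $\theta_0$ satisfies these bounds with $3\sqrt N$. The usual tail bound for Gaussian matrices gives $\mathbb P(\mathcal E)\ge1-2Le^{-N/8}\ge0.999$.

There is a constant $\Lambda\ge1$ such that, on $\mathcal R$, for all inputs and layers and along every unit direction in $\theta$,
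$$\|h^l\|\le\Lambda,\qquad\|\dot h^l\|,\ \|\ddot h^l\|\le\Lambda/\sqrt N.\tag{8}$$
To verify this, take suprema over inputs and put $z=\gamma W^l\mu^l+b^l$, $p_l=\sqrt N\|\dot h^l\|$ and $p'_l=\sqrt N\|\ddot h^l\|$. Then $\|h^l\|\le C_\sigma(1+\gamma\|h^{l-1}\|)$, and
$$\|\dot z\|\le1+\gamma\|h^{l-1}\|+4\gamma p_{l-1},\qquad\|\ddot z\|\le2\gamma p_{l-1}+4\gamma p'_{l-1},$$
$$p_l\le C_\sigma\|\dot z\|,\qquad p'_l\le C_\sigma(\|\dot z\|^2+\|\ddot z\|).$$
If $\sigma$ is bounded and $\gamma$ is small, these recursions contract, and $\Lambda$ is independent of $L$.

**Descent.** On $\mathcal E$, (8) bounds the Hessian of $\mathcal L$ by $4\Lambda^2$ within distance $\sqrt N$ of $(0,\theta_0)$. Set $s_0=1/(4\Lambda^2)$. Interpolate the iterates linearly, with each step taking time $s$, and let $\rho_t$ be the distance from the initialization at time $t$.

While $\rho_t\le\sqrt N$, the descent lemma shows that the loss has fallen by at least half the integral of the squared speed. Cauchy–Schwarz gives
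$$\rho_t^2\le2t(\log2-\mathcal L_t)\le2t.\tag{9}$$
In particular, (9) holds for all $t\le N/2$.

We also need the implication
$$\mathcal L\le\log2\ \text{ and }\ \operatorname{err}\le\tfrac14\quad\Longrightarrow\quad\mathbb E_DfM\ge\tfrac14.\tag{10}$$
Indeed, $\mathcal L=\log2-\frac12\mathbb EfM+\mathbb E\log\cosh(M/2)$ and $\tanh^2\le2\log\cosh$. So $\mathbb E\tanh^2(M/2)\le\mathbb EfM$. Now use $\operatorname{err}=\frac12-\frac12\mathbb E\tanh(fM/2)$.

**Finite width.** Put $K_\theta(x,x')=\langle h^L(x),h^L(x')\rangle$. For all $x,x'$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}|K_{\theta_0}(x,x')-K^L(x,x')|\big]\le C^L/\sqrt N,\tag{11}$$
with $C$ independent of $L$ if $\sigma$ is bounded.

To see this, condition on the first $l-1$ layers and suppose they satisfy their norm bounds. The kernel of layer $l$ is then an average of $N$ independent terms of bounded variance. Its mean is $\mathbb E\sigma(z)\sigma(z')$, where $(z,z')$ is a centered Gaussian pair. The covariances are $1+\gamma^2\sum_e(A_e\otimes A_e)\hat K$, where $\hat K$ is the kernel of the previous layer. By Gaussian interpolation, this mean is Lipschitz on bounded sets of covariances. So the largest expected errors satisfy $\epsilon_l\le C\epsilon_{l-1}+C/\sqrt N$, which proves (11).

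**Lemma A.4 (Convergence).** Suppose $\kappa(D')\ge\kappa_*$ for every distribution $D'$ on $\mathcal G$, where $0<\kappa_*\le1$. Put $t_*=4/(\delta\kappa_*)^2$. If $N\ge C^Lt_*^3$, then $\tau_\delta(D)\le t_*/s$ with probability at least $0.98$.

*Proof.* Combine (8), (9), (11) and Markov's inequality. With the stated probability, $\mathcal E$ holds and, for all $t\le t_*$,
$$\mathbb E_{x,x'\sim D}|K_{\theta_t}-K^L|\le100C^L/\sqrt N+2\Lambda^2\sqrt{2t_*/N}\le2/t_*.$$
Let $y=(1+e^{fM})^{-1}\in(0,1)$, so that $\nabla_a\mathcal L=-\mathbb E_D[yfh^L]$. Apply the hypothesis to $D'\propto yD$. This gives
$$\|\nabla_a\mathcal L\|^2\ge\kappa_*^2\operatorname{err}^2-2/t_*.$$
While $\operatorname{err}>\delta$, the right side is at least $2/t_*$, so each step lowers the loss by at least $s/t_*$. The loss starts at $\log2<1$, so this cannot continue for $t_*/s$ steps. ∎

**Lemma A.5 (Plateau).** Suppose $\|S(\theta_0)\|\le\varepsilon$ with probability at least $0.98$. Then $\tau_{1/4}(D)\ge c\,\varepsilon^{-1/14}$ with probability at least $0.9$, where $c$ depends only on $\Lambda$.

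*Proof.* We may assume $\varepsilon\le1$. Work on $\mathcal E$, and suppose first that $\|S\|\le\varepsilon'$ within distance $\rho\le1$ of $\theta_0$.

Convexity gives $\mathcal L\ge\log2-\langle a,S\rangle/2$. So (9) yields $\rho_t\le t\varepsilon'$ as long as $\rho_t\le\rho$. The path therefore stays in this ball until time $\rho/\varepsilon'$, and meanwhile $\mathbb EfM\le t\varepsilon'^2$. By (10) and $s\le1$,
$$\tau_{1/4}(D)\ge\min\{\rho/\varepsilon',\ 1/(4\varepsilon'^2)\}.\tag{12}$$

If $N\ge\varepsilon^{-1/7}$, take $\rho=1$. By (8) we may use $\varepsilon'=2\Lambda\varepsilon^{1/14}$, which proves the claim.

Now let $N<\varepsilon^{-1/7}$. We show that the Jacobian $J$ of $S$ at $\theta_0$ is small as well. Let $\Xi$ be an independent copy of $\theta_0$. Then
$$\theta'=\sqrt{1-\varepsilon}\,\theta_0+\sqrt\varepsilon\,\Xi$$
has the same law as $\theta_0$. With probability at least $0.95$, all three vectors satisfy the bounds defining $\mathcal E$, and $\|S(\theta_0)\|,\|S(\theta')\|\le\varepsilon$. Their Euclidean norms are then at most $\sqrt{18L}\,N\le N^{3/2}$.

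Taylor's theorem on the segment from $\theta_0$ to $\theta'$, which lies in $\mathcal R$, gives
$$\sqrt\varepsilon\,\|J\Xi\|\le2\varepsilon+\Lambda\varepsilon N^{3/2}+2\Lambda\varepsilon N^3\le5\Lambda N^3\varepsilon.$$
With probability at least $0.99$, the component of $\Xi$ along the top right singular vector of $J$ has magnitude at least $1/100$. Then $\|J\|_{\rm op}\le500\Lambda N^3\sqrt\varepsilon$.

Within distance $\rho=\sqrt\varepsilon$ of $\theta_0$, it follows that $\|S\|\le502\Lambda N^3\varepsilon\le502\Lambda\varepsilon^{4/7}$. Apply (12). ∎

### A.5 Proofs of Theorems 4.4 and 4.5

**Part (a).** Use (1) and Lemmas A.1(i) and A.3, with sufficiently small slack parameters. They give $\kappa(D')\ge ce^{-(1+\eta/2)m}$ for every $D'$. Apply Lemma A.4, where now $t_*=C\delta^{-2}e^{(2+\eta)m}$.

**Parts (b) and (c).** By Lemmas A.1(i) and A.2, the initial signal for $D^*$ is at most $\varepsilon=Ce^{-(1-\eta/2)m}$ with probability at least $0.99$. Lemma A.5 gives the bound $ce^{m/15}$ at every width.

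Let $N\ge Ce^{7m}$, and train on any distribution. By (8) and (9),
$$\mathbb E_{D^*}fM\le\sqrt{2t}\,\big(\varepsilon+\Lambda\sqrt{2t/N}\big)<\tfrac14\qquad\text{for }t\le ce^{(2-\eta)m}.$$
This excludes fitting $f$. When training on $D^*$, it also excludes $\operatorname{err}\le1/4$, by (10).

**Part (d).** Apply (a) to the empirical distribution. At the stopping time, $\|a\|\le\sqrt{2t_*}$. Moreover, $M$ differs from $\langle a,h^L(\theta_0)\rangle$ by at most $2\Lambda t_*/\sqrt N\le1/4$ everywhere.

In the expansion of Lemma A.2, discard the patterns with $R^{2|T|}/T!<y$. This changes the output by at most
$$\big(2t_*H\sqrt y\,Z_L(R,\tfrac12)\big)^{1/2},$$
which is at most $1/4$ for $y=c/t_*^2$. For any fixed $p>0$, at most $d=y^{-p}Z_L(R^{2p},p)$ patterns remain. So $M$ is within $1/2$ of a function $\tilde M$ in a linear space of dimension at most $d$. This space does not depend on the sample.

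If $f\tilde M\le1/2$, then $fM\le1$, and the input has error more than $1/4$. Such inputs therefore have empirical mass at most $4\delta$. The sets $\{f\tilde M\le1/2\}$ have VC dimension at most $d+1$. By uniform convergence, $Cd/\delta^2$ samples ensure that their mass under $D$ is at most $5\delta$, with probability $0.99$.

Finally, $fM\le0$ implies $f\tilde M\le1/2$. Taking $p=\eta/6$ gives the stated sample size. ∎

**Theorem 4.5.** Choose $\gamma_0$ so that $R\le1/(4q)$ and the depth-independent forms of Lemma A.3 and (8) apply. Use Lemma A.1(ii) in place of (i). Then $\kappa(D')\ge ce^{-Cm}$ for every $D'$, and the initial signal for $D^*$ is at most $Ce^{-cm}$ with probability $0.99$. Lemmas A.4 and A.5 finish the proof. ∎

### A.6 Proof of Theorem 4.6

**Upper bound.** We first emulate monomials. Choose $j\in\{1,2\}$ and $c$ so that $\sigma^{(j)}(z)=O(e^{-c|z|})$ and $\int\sigma^{(j)}\neq0$. The function $\Gamma(y)=\int e^{-yb}\sigma^{(j)}(b)\,db$ is holomorphic and nonzero near $0$. Hence
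$$P(b)=\partial_y^k\big[e^{-yb}/\Gamma(y)\big]_{y=0}\qquad\text{satisfies}\qquad\int P(b)\sigma^{(j)}(z+b)\,db=z^k.$$
Cauchy's estimate bounds $P$, $P'$ and $P''$ by $C^{k+1}k!\,e^{c|b|/2}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[-B,B]$ and to $0$ outside $[-B-1,B+1]$, where $B\ge1$. Let $\omega$ be $(-1)^j(P\chi)^{(j)}$ divided by the Gaussian density. Integration by parts shows that $\psi(z)=\mathbb E_b[\omega(b)\sigma(z+b)]$ satisfies
$$|\psi(z)-z^k|\le C^{k+1}k!\,e^{c|z|-cB/2},\qquad\|\omega\|_2\le C^{k+1}k!\,e^{CB^2}.\tag{13}$$

We claim that for $n\ge2$ and $T\in\mathcal T_l$ with $|T|\le n$, the function $t_T$ is uniformly within $e^{-n}$ of some $F_T$ with $\|F_T\|_{\mathcal H_l}\le\exp(n^{C_l})$.

At level $0$, take $F_T=t_T$. At level $l$, apply the claim with $3n$ to the $k\le n$ children. Then $\prod_iA_{e_i}F_{T_i}$ is within $(1+e^{-3n})^n-1\le e^{-n}/2$ of $t_T$. Let $Y$ be the corresponding Wick product, and put
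$$F_T=\mathbb E[Y\psi(w(\nu))]/(k!\gamma^k).$$
By (5) and (13), $F_T$ differs from that product by at most $C^{k+1}\|Y\|_2e^{-cB/2}$, and $\|Y\|_2\le\exp(n^{O(1)})$. Taking $B=n^{O(1)}$ and using (6) proves the claim.

Thus $|d_T|\le e^{-n}+\exp(n^C)\kappa$ for $|T|\le n$. With $r=1/(4q)$, (2) gives
$$\beta_r\le3e^{-n}+2\exp(n^C)\kappa.$$
Lemma A.1(i) gives $\beta_r\ge ce^{-2m}$. Taking $n=\lceil2m+C\rceil$ shows $\kappa\ge\exp(-(m+2)^C)$ for every distribution. Apply Lemma A.4.

**Lower bound.** We claim the following for each $l$, all large integers $n$, and $N\le e^n$. There is a random function $\tilde h^l=\sum_{|T|\le n^{C_l}}c_Tt_T$ such that $\sum\|c_T\|\le\exp(n^{C_l})$ on $\mathcal E$ and, at initialization,
$$\big(\mathbb E\,\mathbf 1_{\mathcal E}\|h^l(x)-\tilde h^l(x)\|^n\big)^{1/n}\le e^{-n}\qquad\text{for every }x.\tag{14}$$

At level $0$, take $\tilde h^0=h^0$. For the induction step, expand $\sigma$ in Chebyshev polynomials on $[-n^4,n^4]$. It is holomorphic and $O(n^4)$ on the Bernstein ellipse with parameter $1+c/n^4$. So its $i$-th coefficient is $O(n^4(1+c/n^4)^{-i})$ [20, Theorem 8.1]. Let $P$ be the truncation at degree $k=n^6$. For large $n$:

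- the error on the interval is at most $e^{-cn^2}$;
- the absolute monomial coefficients of $P$ sum to at most $e^{n^7}$;
- outside the interval, $|P(z)|\le n^{O(1)}(2|z|/n^4)^k\le n^{O(1)}e^{2z^2/n^2}$.

Consequently $\|P(z)-\sigma(z)\|_{L^n}\le e^{-n}/2$ for every centered Gaussian $z$ of variance at most $1+\gamma^2\Lambda^2$.

Apply the induction hypothesis with $n^9$ in place of $n$. Let $z$ be the preactivation vector of layer $l$, and let $\tilde z$ be the one computed from $\tilde h^{l-1}$. Put $\tilde h^l=N^{-1/2}P(\tilde z)$. Multiplying out gives the bounds on pattern sizes and coefficients.

Condition on earlier layers that satisfy their norm bounds. Each $z_j$ is then Gaussian as above. So replacing $\sigma(z)$ by $P(z)$ contributes at most $e^{-n}/2$ to (14).

Next let $U=\mathbf 1_{\mathcal E}\|z-\tilde z\|$. Minkowski's inequality over the neighbors gives $\|U\|_{L^{n^9}}\le e^{n-n^9}$. On $\mathcal E$ we have $|z_j|\le e^n$, and hence
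$$|P(z_j)-P(\tilde z_j)|\le e^{n^8}(U+U^k).$$
Since $kn\le n^9$, this also contributes at most $e^{-n}/2$. The claim follows.

For $D^*$, Lemma A.1(i) gives $|d_T|\le\sqrt{T!}\,\beta_1\le C\sqrt{|T|!}\,e^{-m/2}$. We may assume $m$ is large. Take $n=\lfloor m^c\rfloor$ with $c$ small. Then (14) gives
$$\mathbb E\,\mathbf 1_{\mathcal E}\|S(\theta_0)\|\le2e^{-n}\qquad\text{for }N\le e^n.$$
Applying (11) at $N=\lfloor e^n\rfloor$ shows $\kappa(D^*)^2\le Ce^{-n/2}$. Applying it again shows $\mathbb E\,\mathbf 1_{\mathcal E}\|S(\theta_0)\|^2\le Ce^{-n/2}$ for all larger $N$. By Markov's inequality, Lemma A.5 applies at every width with $\varepsilon=Ce^{-n/4}$. ∎

### A.7 Proof of Theorem 4.7

**Upper bound.** We have $\mathbb E\psi(z+\xi)=\mathbb E[\psi(\xi)e^{\langle z,\xi\rangle-\|z\|^2/2}]$. Since $\mathbb E\|\psi(\xi)\|^2\le1$, Cauchy–Schwarz gives, for all real $c_i$,
$$\Big\|\sum_ic_i\,\mathbb E\psi(z_i+\xi)\Big\|^2\le\sum_{i,j}c_ic_je^{\langle z_i,z_j\rangle}.$$
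So the Gram kernels $H^l(x,x')=\langle h^l(x),h^l(x')\rangle$ satisfy
$$H^l\preceq\exp\Big(\gamma^2\sum_e(A_e\otimes A_e)H^{l-1}\Big)$$
in the positive semidefinite order, with the exponential taken entrywise. By the Schur product theorem, this exponential is monotone on positive semidefinite kernels. Induction gives $H^L\preceq\sum_T\gamma^{2|T|}\,t_T\otimes t_T/T!$. Hence
$$\min_{\mathcal G}fh^L\le\mathbb E_{D^*}fh^L\le\beta_\gamma(D^*),$$
and Lemma A.1(i) applies.

**Lower bound.** Index the coordinates of layer $l$ by the patterns in $\mathcal T_l$ with at most $n$ edges. For a pattern with $k$ children, let $\mathrm{He}_T(z)$ be the product of $\mathrm{He}_i(z_{e,T'})$ over its distinct children $(e,T')$. Here $i$ is the child's multiplicity and $\mathrm{He}_i$ is the monic Hermite polynomial.

The identity $\mathrm{He}_i(z+\xi)=\sum_j\binom ijz^{i-j}\mathrm{He}_j(\xi)$ gives, for $\|z\|\le\gamma$,
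$$\mathbb E\,\mathrm{He}_T(z+\xi)=\prod_{i\le k}z_{e_i,T_i},\qquad\mathbb E\,\mathrm{He}_T(z+\xi)^2\le k!\,(1+\gamma)^{2k}.$$
By (2), the map with coordinates
$$\psi_T=\frac{(4q)^{-|T|/2}}{\sqrt{2\,k!}\,(1+\gamma)^k}\,\mathrm{He}_T$$
is an allowed layer.

Each edge of a pattern lies in at most $L$ of its subpatterns. Hence $h^L_T=c_Tt_T$ with
$$c_T\ge\frac{r^{|T|}}{\sqrt{2\,T!}},\qquad r=\frac{\gamma}{\sqrt2\,(1+\gamma)(4q)^{L/2}}.$$
Compose the last layer with the best unit readout. By the minimax theorem, its margin is $\min_D\|\mathbb E_Dfh^L\|$. By (2), the tail of the series defining $\beta_r^2$ vanishes uniformly in $D$ as $n\to\infty$. So $\operatorname{mar}(f)\ge\min_D\beta_r(D)/\sqrt2$, and Lemma A.1(i) finishes the proof. ∎

### A.8 Complexity bounds in §3 and §5

Here $\lambda=1$.

**Lemma 5.1.** Let $n_i$ count the level-$0$ leaves with feature $i$ in the color. Its mean is $\sum_u(I^L)_{vu}\mathbf 1[X_u=i]$. Generation $L$ of a critical Poisson branching process has second moment $L+1$. So $(n_1-n_2)/\sqrt{L+1}$ is a decoder, and $e^{-m}\ge p/\sqrt{L+1}$.

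Conversely, let $D$ be uniform on an input attaining $p$ and its flipped copy. A tree-indexed walk distinguishes them only if a level-$0$ leaf lands on $u$. Hence $|d_T|\le|T|p\le2^{|T|}p$. Now (2) and (3) give $e^{-m}\le Cp$. ∎

**The red leaf.** Let $n_{\rm red}$ count the red leaves of the color. A constant multiple of $n_{\rm red}-1/(2\Delta+2)$ is a decoder with bias $\Omega(1/\Delta)$. The preceding two-point argument, applied to stars with zero and one red leaf, gives the converse. So $m=\log\Delta+O(1)$.

**A degree bound.** Suppose no linear combination of the $t_T$ with $|T|<k$ has the sign of $f$ throughout $\mathcal G$. Then
$$e^{-2m}\le\mathbb P[|\mathrm{pWL}|\ge k].\tag{15}$$
Indeed, for any decoder, the patterns with $|T|<k$ contribute at most $0$ to the bias at some input. Cauchy–Schwarz bounds the contribution of the rest.

**Parity of the degree.** Take $L=1$ and stars with constant features and $1,\dots,\Delta$ leaves. Each $t_T$ is a polynomial of degree at most $|T|$ in $1/(\deg v+1)$, and $f$ changes sign $\Delta-1$ times. So (15) gives
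$$e^{-2m}\le\mathbb P[\mathrm{Poisson}(1)\ge\Delta-1]\le1/(\Delta-1)!.$$

**Lemma 5.2.** On any fixed message passing graph, $t_T$ is a polynomial of degree at most $|T|$ in the leaf colors. Minsky and Papert [21] proved that every polynomial with the sign of an AND of $k$ ORs, each on $4k^2$ separate variables, has degree at least $k$. By (15) and (2),
$$e^{-2m}\le\sum_{|T|\ge k}1/T!\le e^{-2k}Z_L(e^2,1),$$
and hence $m\ge k-O(1)$. ∎
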